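# Exploration Needs More Memory than Prediction: Unconditionally Separating Reinforcement Learning from Streaming Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervised learner can often discard each example after reading it, whereas reinforcement learning (RL) agents usually store their experience. We ask whether this difference can be inherent. We construct block MDPs in which the latent state is read from one symbol of the observation, and in which regression needs only $O(n)$ bits of memory and $\mathrm{poly}(n)$ samples. RL needs only $\mathrm{poly}(n)$ episodes when memory is unlimited. Yet an agent with $2^n$ bits of memory and $2^n$ episodes earns almost no reward. The proof uses no hardness assumption.

Our regression algorithm relies on the emission distributions, and these have exponentially long descriptions. We show that both features are necessary. If regression is distribution-free, or if the family of MDPs is succinct, then regression with polynomial memory and samples implies RL with polynomial memory and episodes.

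## 1 Introduction

Golowich, Moitra and Rohatgi [GMR24] asked whether RL in block MDPs is harder than regression on the same observations. Under a high-noise variant of the Learning Parities with Noise (LPN) assumption, they showed that reward-free RL can take more time.

Time is not the only resource on which the two problems seem to differ. Stochastic gradient descent keeps little besides its current parameters, while many RL systems keep a large replay buffer of raw observations. Perhaps this is only a convenience: if prediction works on a stream, then whatever the predictor extracts from an observation might also suffice for exploration. We show that this is false in general, and true under either of two natural conditions.

### 1.1 Background: regression and RL with bounded memory

In a *block MDP* [DKJ+19], a small latent MDP emits a rich observation $x$ at each step. An unknown decoder $\phi^\star$ from a known class $\Phi$ recovers the latent state from $x$.

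*Regression* asks for an estimate of $\mathbb E[y\mid x]=f(\phi^\star(x))$ from independent labelled samples. It is *distribution-free* if $x$ may have any distribution. It is *realizable* for a family $\mathcal M$ of block MDPs if $x$ is drawn from a mixture of the emission distributions of some member of $\mathcal M$. The separation in [GMR24] concerns realizable regression.

We charge a regression algorithm for the bits it keeps between samples. We charge an RL agent only for the bits it keeps *between episodes*. Within an episode it may remember everything and compute anything.

**Question 1.1.** If regression is possible with little memory and few samples, is RL possible with little memory and few episodes?

### 1.2 Main result: an unconditional separation

**Theorem 1.2** (see Theorem 5.3). *For every large $n$ there is a family $\mathcal M$ of $\Phi$-decodable block MDPs with horizon $O(n)$, three latent states per step, two actions, $\log|\Phi|=O(n^2)$ and observations of $2^{O(n)}$ bits, such that:*

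1. *For every $\epsilon$, realizable regression to accuracy $\epsilon$ takes $O(n+\log(1/\epsilon))$ bits of memory and $\mathrm{poly}(n,1/\epsilon)$ samples and time.*
2. *Every agent with at most $2^n$ bits of memory and $2^n$ episodes outputs, on some member of $\mathcal M$, a policy of expected value at most $2^{-n}$. The optimal value is $1$.*

Running time assumes random access to the current sample. The obstacle is neither statistical nor representational. An optimal policy has an $O(n^2)$-bit description, and an agent that stores everything needs only $\mathrm{poly}(n)$ episodes [JKA+17]. That agent uses $2^{O(n)}$ bits, so the lower bound is tight up to the constant in the exponent.

**Our information-theoretic toolbox.** In place of cryptography we use a lifting lemma, which lets observations carry an oracle.

**Lemma 1.3** (informal version of Lemma 7.2). *A table can be encoded as a stream of independent shares so that any entry can be recovered in logarithmic memory, while any algorithm with $K$ bits of memory reading $K$ shares can be simulated with $\mathrm{poly}(K)$ table queries.*

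### 1.3 Discussion: when does prediction suffice?

In [GMR24], the restriction to realizable regression is presented as a technical limitation. For memory it is essential.

**Theorem 1.4** (informal version of Theorem 8.1). *If distribution-free regression over $\Phi$ takes polynomial memory and samples, then so does RL in every $\Phi$-decodable block MDP.*

Our emissions also depend on a large random table, although the decoder does not. This is essential too.

**Theorem 1.5** (informal version of Theorem 9.1). *If $\log|\mathcal M|$ is polynomial and realizable regression for $\mathcal M$ takes polynomial memory and samples, then so does RL in $\mathcal M$.*

So no family indexed by a short key, such as an LPN secret, could prove Theorem 1.2.

**Outline of the paper.** Sections 2–4 contain an overview, related work and definitions. Section 5 gives the construction and derives Theorem 1.2 from Sections 6 and 7. Sections 8 and 9 prove the two converses.

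## 2 Technical overview

### 2.1 Proof techniques I: the separation

Each observation contains a long random array in which a few secret positions encode the latent state. A learner that cannot guess such a position cannot retain anything useful about the array.

To let a supervised learner find one, we add a short *ticket* that encrypts the state, and an oracle that keeps an encrypted running count over tickets. The learner adds tickets labelled $1$ and subtracts tickets labelled $0$. If the labels are informative, the count drifts. The encryptions of improbably large counts are exactly the secret positions. The oracle itself is delivered inside the observations by Lemma 1.3.

An RL agent has no labels. It sees correlated tickets at different steps, but each step has its own oracle, so it cannot combine them. If all fixed action sequences induce the same state distributions, its actions do not provide labels either.

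There is an apparent circularity. The arrays are useless only if the agent lacks labels, and it lacks labels only if the arrays are useless. We resolve this by replacing the arrays with noise *in chronological order*, so that every replacement is analysed with a past that contains only noise arrays.

### 2.2 Proof techniques II: the converses

A distribution-free streaming learner forces $\Phi$ to have small dual VC dimension. Observations can then be compressed without loss and stored.

For succinct families, we run the regression algorithm on random labels and record how one observation changes its memory. This short *sketch* is weakly informative about every function of the latent state. Stored sketches identify a few useful labels, and regression on those labels yields a tabular abstraction.

### 2.3 Technical limitations

Theorem 1.2 separates polylogarithmic from polynomial resources in the observation length. It does not rule out RL in time polynomial in that length, and we have not optimized its large constants. The converses ignore running time. They also bound the agent's memory using both the memory and the sample complexity of regression, so they say little when the latter is much larger.

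## 3 Related work

**RL versus regression.** Open-loop indistinguishability and the latent MDP used for Theorem 1.2 come from [GMR24]. That paper also gives lower bounds against reductions to a regression oracle, one of them unconditional, but those families have no efficient regression algorithm. Rohatgi and Foster [RF25] show that two-context regression is a minimal oracle for reward-free episodic RL, under a regularity condition. Neither work considers memory, and we know of no earlier memory separation between regression and RL in block MDPs.

**Learning with bounded memory.** Our hidden array is a variant of Shamir's hide-and-seek problem [Sha14]. Memory–sample tradeoffs are known for parities [Raz16], noisy parities [GKLR21, SMT26] and natural classification problems [BBS22]. Connections with statistical queries appear in [SVW16, GLM20]. Memory has also been used to separate continual from ordinary learning [CPP22]. Closest in spirit is [KMNS21], which separates adaptive from oblivious streaming using bounded-storage cryptography.

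**Borrowed techniques.** Lemma 7.2 adapts query-to-communication lifting [RM99, GPW17]. The index gadget and the entropy potential come from that literature; fresh randomness in each share makes our proof short. An oracle that releases a secret to a user who can compute on encrypted data recalls [BGI+01]. Section 8 is related to the link between VC dimension and one-way communication [KNR99]. Section 9 draws on running a learner on random labels [BFJ+94], co-training [BM98], barycentric spanners [AK08], forward kinematic abstractions [MHKL20] and truncation of rarely visited states [MFR23].

## 4 Preliminaries

Logarithms and information are in base two, and $\mathrm{TV}$ denotes total variation distance.

### 4.1 Block MDPs

A latent MDP $L$ has horizon $H$, $A$ actions and Bernoulli rewards. Its states at each step $h$ form a copy of $\mathbb Z_S$, called layer $h$. Given the state and action, the reward and next state are independent. In a block MDP, each visited state $s$ independently emits an observation $x$ with $\phi^\star(x)=s$. The layer is visible in $x$.

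**Definition 4.1** [GMR24]. $L$ is *open-loop indistinguishable* if, for each $h$, the state $s_h$ has the same law $d_h^\circ$ under all fixed action sequences.

### 4.2 Computational problems

**Definition 4.2.** An *$(m,T)$-algorithm* reads $T$ inputs in order and keeps a state in $\{0,1\}^m$. Each update is an arbitrary randomized function of the step number, the state and the input. The output is a function of the final state.

An *$(m,T)$-agent* is defined in the same way, except that each update is an arbitrary randomized procedure that plays one whole episode. Its output is a policy. Algorithms and agents may depend on $\mathcal M$, but not on its unknown member.

**Definition 4.3.** A regression algorithm is *$\epsilon$-accurate* if, on independent samples with $y\sim\mathrm{Ber}(f(\phi^\star(x)))$, it outputs with probability at least $2/3$ a predictor $R$ with
$$\mathbb E\big(R(x)-f(\phi^\star(x))\big)^2\le\epsilon.$$
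Here $f$ is any $[0,1]$-valued function. In the realizable problem, $x$ is emitted by a member of $\mathcal M$ from a state $s\sim\beta$, where $\beta$ is any distribution on one layer.

### 4.3 A technical lemma

We will repeatedly use the following form of a standard information inequality.

**Lemma 4.4.** *Let $Z$ be uniform on $\Sigma^N$ for a finite abelian group $\Sigma$. Let $Y$ be jointly distributed with $Z$ and take at most $2^m$ values. There are weights $c_i\ge0$ with $\sum_i c_i\le m$, depending only on the law of $(Z,Y)$, such that for all $J\subseteq[N]$ and all functions $a(Y)\in\Sigma^J$,*
$$\mathrm{TV}\big((Y,\,Z_J-a(Y)),\ (Y,\,Z'_J)\big)\le\Big(\sum_{i\in J}c_i\Big)^{1/2},$$
*where $Z'$ is uniform and independent of $Y$.*

*Proof.* Let $c_i=I(Z_i;Y\mid Z_{<i})$. These sum to $I(Z;Y)\le m$. Independence of the coordinates gives
$$I(Z_i;Y\mid Z_{J\cap[i-1]})=I(Z_i;Y,Z_{J\cap[i-1]})\le I(Z_i;Y,Z_{<i})=c_i.$$
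Hence $I(Z_J;Y)\le\sum_{i\in J}c_i$. Apply Pinsker's inequality, noting that the shift by $a(Y)$ does not change the distance. ∎

## 5 The tally construction

Fix a latent MDP $L$ and an integer $K\ge\max(H,S,K_0)$, where $K_0$ is a large absolute constant. Set
$$\gamma=K^{-10},\quad D=K^{24},\quad Q=K^{36},\quad U=K^{83},\quad W=U^6,\quad \lambda=5\sqrt{\ln K}.$$
Each layer has its own independent secrets. We omit the layer index when it is clear.

**Definition 5.1** (Table). A *ticket* is a pair $(u,s)\in[U]\times\mathbb Z_S$, and $u$ is its *serial number*.

A *tally* is a tuple $(\sigma,t,u,k,\omega)$ with $\sigma\in\mathbb Z_S$, $0\le t\le u\le U$, $|k|\le t$ and $\omega\in[U]$. Its fields are a target state, a length, the last serial number used, a count and a nonce. The *roots* are the tallies $(\sigma,0,0,0,1)$. A tally is *winning* if $t$ is even and $k>S+\lambda\sqrt t$.

Let $V$ be the set of all tickets and tallies, so $|V|\le U^5$. Draw a uniformly random injection $\mathsf{name}:V\to[W]$. Draw independent uniform nonces $\omega_e\in[U]$ for $e\in[W]^2$.

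The table $O$ has index set $E=\mathbb Z_S\sqcup[W]^2$ and values in $\Sigma=\mathbb Z_{W+1}$. The entry $O(\sigma)$ is the name of the root with target $\sigma$. If $e=(\mathsf{name}(\sigma,t,u,k,\omega),\ \mathsf{name}(u',s'))$ and $u'>u$, then
$$O(e)=\mathsf{name}\big(\sigma,\ t+1,\ u',\ k+(-1)^t\mathbf 1[s'=\sigma],\ \omega_e\big).$$
All other entries are $0$. Let $J\subseteq[W]$ be the set of names of winning tallies, which is nonempty.

**Definition 5.2** (Emissions). Draw uniform *pointers* $p\in[D]^E$, *pads* $\rho\in\Sigma^E$ and *masks* $\mu\in\mathbb Z_S^J$. A *share* has a visible type, uniform in $\{0,1,2\}$:

- Type 0 is the vector $p$.
- Type 1 is an array $Z\in\Sigma^{E\times[D]}$ with $Z(e,p_e)=\rho_e$ for all $e$. Its other cells are fresh and uniform.
- Type 2 is the same, but with $Z(e,p_e)=\rho_e+O(e)$.

State $s$ in layer $h$ emits
$$x=\big(h,\ u,\ \mathsf{name}(u,s),\ \text{a fresh share},\ z\big).$$
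Here $u$ is uniform in $[U]$. The array $z\in\mathbb Z_S^W$ has $z_j=s+\mu_j$ for $j\in J$, and is fresh and uniform elsewhere.

Let $\mathcal M(L,K)$ be the family obtained from all choices of the secrets. For any $j\in J$, the map $x\mapsto z_j-\mu_j$ decodes the state exactly. So we let $\Phi$ consist of the decoders that read one position of $z$ in each layer and subtract a constant. Then $\log|\Phi|=O(H\log K)$, and observations have $K^{O(1)}$ bits.

**Theorem 5.3.** *The family $\mathcal M(L,K)$ has the following properties.*

1. *For every $\epsilon\in(0,1)$, there is an $\epsilon$-accurate realizable regression algorithm using $O(S\log(K/\epsilon))$ bits and $\mathrm{poly}(S,\log K,1/\epsilon)$ samples and time.*
2. *Suppose $L$ is open-loop indistinguishable and has zero rewards. Run an $(m,T)$-agent with $m,T\le K$ on a member with random secrets. Then, in every episode and for every $h$, the law of $s_h$ is within total variation distance $1/K$ of $d_h^\circ$.*

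The two parts are Lemmas 6.1 and 7.1.

**Proof of Theorem 1.2.** Take $K=2^{2n+2}$ and $H=2n+3$. Each layer has states $0$, $1$ and *dead*, and the initial state is uniform on $\{0,1\}$. Playing $b$ in state $b\in\{0,1\}$ leads to a uniform state in $\{0,1\}$. Every other move leads to *dead*. The only reward is $1$ for being alive at step $H$.

The optimal value is $1$. Every fixed action sequence reaches each live state of layer $h$ with probability $2^{-h}$, so $L$ is open-loop indistinguishable. The regression claim follows from part 1.

Given an agent, append one episode that executes its output policy. If all rewards are reported as $0$, part 2 shows that each episode ends alive with probability at most $2^{1-H}+1/K=2^{-2n-1}$. There are at most $2^{n+1}$ episodes, so some episode ends alive with probability at most $2^{-n}$. The run with true rewards is identical until that happens. Hence the output policy has expected value at most $2^{-n}$ on a random member, and therefore on some member. ∎

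## 6 Regression in logarithmic memory

**Lemma 6.1.** *Part 1 of Theorem 5.3 holds.*

*Proof.* To look up $O(e)$, wait for a share of type 0 and store $p_e$. Then read cell $(e,p_e)$ from shares of types 1 and 2 and subtract. This uses $O(\log K)$ bits.

**Algorithm.** Let $t^\star=2\lceil800(S/\epsilon)^2\ln K\rceil$, and suppose first that $t^\star\le U$. Split $[U]$ into $t^\star$ consecutive intervals of size at least $U/(2t^\star)$.

For each $\sigma$, start from the name $O(\sigma)$. For $i=1,\dots,t^\star$, wait for a sample whose label is $i\bmod 2$ and whose serial number lies in interval $i$. Extend the tally by that sample's ticket, using one lookup. Call the final name $j_\sigma$. If any wait exceeds a cutoff of $O((t^\star/\epsilon)\log(St^\star))$ samples, set $j_\sigma=1$.

For each candidate $j=j_\sigma$, use fresh samples to estimate the function $\mathbb E[y\mid z_j]$ and then its squared loss. Keep the best predictor.

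**Analysis.** The resource bounds are immediate. The function $\mathbb E[y\mid z_j]$ always has error at most $\mathrm{Var}_\beta f$, and it has error $0$ if $j\in J$. Standard concentration bounds let the last stage lose at most $\epsilon/2$ with probability $0.9$. So it suffices to show that if $\mathrm{Var}_\beta f>\epsilon/2$, then some $j_\sigma$ lies in $J$ with probability $0.8$.

Let $\bar f=\mathbb E_\beta f$. Since $\bar f(1-\bar f)\ge\mathrm{Var}_\beta f$, both labels have probability at least $\epsilon/2$. So with probability $0.9$ no wait is cut off.

Also $\mathbb E_\beta|f-\bar f|>\epsilon/2$, so some $\sigma$ has $\beta(\sigma)(f(\sigma)-\bar f)\ge\epsilon/(4S)$. For this $\sigma$,
$$\Pr[s=\sigma\mid y=1]-\Pr[s=\sigma\mid y=0]=\frac{\beta(\sigma)(f(\sigma)-\bar f)}{\bar f(1-\bar f)}\ge\frac\epsilon S.$$
Serial numbers are independent of $(s,y)$. Without cutoffs, the final count is therefore a sum of $t^\star$ independent terms, each with range $1$. Its mean is at least $t^\star\epsilon/(2S)\ge S+2\lambda\sqrt{t^\star}$. By Hoeffding's inequality, the tally is winning except with probability $e^{-2\lambda^2}$.

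If $t^\star>U$, then $1/\epsilon\ge K$, so $W\le\mathrm{poly}(1/\epsilon)$. In this case we try every $j\in[W]$ as a candidate. ∎

## 7 Hardness of exploration

**Lemma 7.1.** *Part 2 of Theorem 5.3 holds.*

The proof has three ingredients:

1. Shares give no more than query access to the table (Lemma 7.2).
2. Queries neither decrypt tickets nor produce winning tallies (Lemma 7.3).
3. Without the arrays $z$, the agent can neither steer nor guess a secret position (Lemma 7.4).

We then show that restoring the arrays changes little.

### 7.1 From shares to queries

**Lemma 7.2.** *Consider an $(m,T)$-algorithm, with $m,T\le K$, that reads shares of a table. There is a randomized algorithm making at most $Q$ queries whose output, for every table $O$, is within total variation distance $\gamma$ of the first algorithm's final state. The latter law includes the random choice of $p$ and $\rho$.*

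*Proof.* Fix $O$ and let $\alpha=K^{-23}/4$. The simulator draws $p$ and $\rho$ and maintains a set $I$ of *opened* entries. Its transcript $\tau$ lists the types and states so far, and $(e,p_e,\rho_e)$ for each $e\in I$.

Before each step, while some $e\notin I$ has $\max_a\Pr[p_e=a\mid\tau]>\alpha$, the simulator opens the first such $e$ and queries $O(e)$. It can compute these probabilities because its behaviour has depended on $O$ only through opened entries. It then performs the step, except that in a share of type 1 or 2, every unopened row is entirely fresh and uniform.

Given $\tau$, the unopened pads are uniform and independent of $p$, since they have never been used.

**Number of queries.** Consider the potential
$$\Psi(\tau)=|E\setminus I|\log D-\mathrm{Ent}(p\mid\tau)\ge0,$$
where $\mathrm{Ent}(p\mid\tau)$ is the entropy of $p$ given the realized transcript. Initially $\Psi=0$. A step of type 0 raises it by at most $m$ in expectation, and other steps do not change it.

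Opening $e$ lowers it in expectation by $\log D-\mathrm{Ent}(p_e\mid\tau)$. If the likeliest value of $p_e$ has probability $q>\alpha$, then
$$\mathrm{Ent}(p_e\mid\tau)\le q\log(4/q)+(1-q)\log D.$$
So the decrease is at least $q\log(qD/4)\ge\alpha$.

The expected number of openings is therefore at most $mT/\alpha\le4K^{25}$. By Markov's inequality, aborting after $Q$ openings costs at most $\gamma/2$.

**Accuracy.** In hybrid $t$, the first $t$ steps are simulated and the rest use real shares. Hybrids $t-1$ and $t$ differ only if step $t$ has type 1 or 2. Condition on that type, on $p$, and on $\tau$ after the openings that precede the step.

Let $Z$ be the unopened rows of the share, let $Y$ be the new state, and let $J(p)=\{(e,p_e):e\notin I\}$. In both hybrids $Z$ is uniform, because the unopened pads are uniform. So $(Z,Y)$ has the same law in both, and this law does not depend on $p$.

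In the real step, the unopened pads equal $Z_{J(p)}$ minus a fixed vector. In the simulated step, they are independent of $Y$. The rest of the run is the same randomized function of $(Y,p,\rho)$.

Given $\tau$, each cell belongs to $J(p)$ with probability at most $\alpha$. By Lemma 4.4 and Jensen's inequality, the hybrids differ by at most $\sqrt{\alpha m}$. The total error is at most $T\sqrt{\alpha m}\le\gamma/2$. ∎

### 7.2 What queries reveal

**Lemma 7.3.** *Let $N\le Q$, and let $u_1,\dots,u_N$ be independent and uniform in $[U]$. An algorithm receives $(u_i,\mathsf{name}(u_i,s_i))_{i\le N}$ and makes at most $Q$ queries to the random table $O$.*

1. *Its output laws under any two fixed choices of $(s_i)$ differ by at most $\gamma$.*
2. *Suppose at most $S$ of the $s_i$ are fixed, and the rest are i.i.d. and independent of the serial numbers and secrets. Then it outputs an element of $J$ with probability at most $\gamma$.*

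*Proof.* Give the algorithm the names of the roots for free. Sample names and nonces only when they are needed. Call the run *bad* if any of the following occurs:

- Two of the $u_i$ coincide.
- Two distinct queried entries have the same nonce.
- A query, or the final guess in part 2, contains a name in the image of $\mathsf{name}$ that the algorithm has not been given.

At any time, fewer than $W/2$ elements of $[W]$ have appeared. A new element therefore lies in the image with conditional probability at most $2|V|/W$. Hence
$$\Pr[\text{bad}]\le Q^2/U+(2Q+1)\cdot2|V|/W\le\gamma/2.$$

Until it becomes bad, the run can be coupled to agree with the following *ideal run*. The tickets and roots receive distinct random names. A new query is *valid* if it pairs a previously given tally name with a given ticket of larger serial number. A valid query is answered by a uniform element of $[W]$ that has not yet appeared, which is recorded as a tally name with that serial number. Other new queries return $0$, and repeated queries return the same answer.

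The ideal run does not depend on $(s_i)$. This proves part 1.

For part 2, condition on the ideal run. Each of the at most $Q$ tallies it creates is built from a root $\sigma$ and distinct tickets $i_1,\dots,i_t$. Its count is
$$\sum_{r=1}^t(-1)^{r-1}\mathbf 1[s_{i_r}=\sigma].$$
Replacing the fixed states by further i.i.d. states changes this sum by at most $S$. For even $t$, the resulting sum has mean zero. By Hoeffding's inequality, some created tally is winning with probability at most $Qe^{-2\lambda^2}=K^{-14}\le\gamma/2$. If none is winning and the run is not bad, the guess lies outside $J$. ∎

### 7.3 Learning without the arrays

An episode is *plain* if all its arrays $z$ are replaced by independent uniform arrays.

A *kit* contains, for each layer, one share and one pair $(u_s,\mathsf{name}(u_s,s))$ for every state $s$, with independent serial numbers. A plain episode can be generated from a kit: simulate $L$, and show the agent the pair belonging to the current state. To *blank* a layer is to replace each $\mathsf{name}(u_s,s)$ in that layer by $\mathsf{name}(u_s,0)$.

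**Lemma 7.4.** *Assume the hypotheses of Theorem 5.3(2), and let $t\le T$.*

1. *If the first $t$ episodes are plain, the law of $s_h$ in episode $t$ is within $3H\gamma$ of $d_h^\circ$.*
2. *Let $w$ be the agent's state after $t-1$ plain episodes, and let $\kappa$ be a fresh kit. Any randomized function of $(w,\kappa)$ outputs a pair $(h,j)$ with $j\in J_h$ with probability at most $3H^2\gamma$.*

*Proof.* Both experiments are $(K,t)$-algorithms that read kits. We first claim that blanking one layer changes the output law by at most $3\gamma$, even conditionally on the secrets and kits of all other layers.

Fix those, and fix the tickets of the layer in question. What remains is an algorithm reading that layer's shares. Replace it by a query algorithm using Lemma 7.2, change the tickets using Lemma 7.3(1), and convert back. Each of the three steps costs $\gamma$, which proves the claim.

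For part 1, blank all layers. The observations, and hence the actions, are now independent of the randomness in the latent transitions. So the law of $s_h$ is a mixture of laws under fixed action sequences, each equal to $d_h^\circ$.

For part 2, fix $h$ and blank every other layer. The claim allows us to condition on $J_h$, so this changes the probability of a correct guess in layer $h$ by at most $3(H-1)\gamma$.

In each episode, $s_h$ now has law $d_h^\circ$ given the secrets and everything the agent has seen so far. The later observations of the episode can be generated without knowing any latent state. So we may draw the $t-1$ layer-$h$ states in advance, independently from $d_h^\circ$.

Given the other layers' secrets, the experiment is then an algorithm that reads $t$ shares. It also holds $t-1$ tickets with i.i.d. states and $S$ tickets with fixed states. By Lemmas 7.2 and 7.3(2), it guesses an element of $J_h$ with probability at most $2\gamma$. Sum over $h$. ∎

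### 7.4 Restoring the arrays

**Proof of Lemma 7.1.** We may assume that the episode of interest is the last one. In hybrid $t$, the first $t$ episodes are plain and the rest are real.

To compare hybrids $t-1$ and $t$, generate the tickets and shares of episode $t$ from a kit $\kappa$. Condition on $\kappa$, on the preceding state $w$, and on all secrets except the masks. The masks have not been used, so they are still uniform.

Let $z=(z_1,\dots,z_H)$ be the arrays of episode $t$. Let $Y$ consist of the agent's new state and the latent states $s_{1:H}$. Then $Y$ has at most $K^2$ bits.

In a real episode, $\mu_h$ is first used at step $h$. So $z_h$ is uniform and independent of everything before it, including $s_h$. Thus $(z,Y)$ has the same law in both hybrids, and this law depends only on $(w,\kappa)$.

The hybrids differ only in the masks. In the real episode, $\mu_{h,j}=z_{h,j}-s_h$ for $j\in J_h$. In the plain episode, the masks are independent of $Y$. The outcome of the experiment is the same randomized function of $Y$ and the secrets.

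Let $c_{h,j}(w,\kappa)$ be the weights from Lemma 4.4. By that lemma and Jensen's inequality, the hybrids differ by at most
$$\Big(\mathbb E\sum_h\sum_{j\in J_h}c_{h,j}(w,\kappa)\Big)^{1/2}.$$
The weights sum to at most $K^2$. So we can apply Lemma 7.4(2) to the rule that guesses $(h,j)$ with probability $c_{h,j}/K^2$. It shows that the expectation is at most $K^2\cdot3H^2\gamma\le3K^{-6}$.

Summing over $t$, the real and plain runs differ by at most $\sqrt3K^{-2}$. Adding $3H\gamma$ from Lemma 7.4(1) gives at most $1/K$. ∎

## 8 Distribution-free regression suffices

We use the result of Jiang et al. [JKA+17] that, for finite $\Phi$, an $\epsilon$-optimal policy in any $\Phi$-decodable block MDP can be learned with probability $2/3$ from $\mathrm{poly}(H,S,A,\log|\Phi|,1/\epsilon)$ episodes. See also [GMR24, Section 3].

**Theorem 8.1.** *Suppose a finite class $\Phi$ has a $1/16$-accurate distribution-free $(m,T)$-algorithm for regression, where $m,T\ge1$. Then an $\epsilon$-optimal policy in any $\Phi$-decodable block MDP can be learned with probability $2/3$ using $N$ episodes and $mT^2N$ bits, where $N=\mathrm{poly}(H,S,A,\log|\Phi|,1/\epsilon)$.*

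*Proof.* Define the *pattern* of $x$ to be the set $\{(\phi,s):\phi(x)=s\}$. Let $d$ be the VC dimension of the family of patterns. We claim that $d\le9mT^2$.

Choose shattered pairs $(\phi_i,s_i)_{i\le d}$. For each $z\in\mathbb F_2^d$, choose $x(z)$ with $\mathbf 1[\phi_i(x(z))=s_i]=z_i$ for all $i$. Let *problem $i$* have samples $(x(z),z_i)$ with $z$ uniform. Let the *null problem* have the same covariates and independent fair labels.

For a null sample, $v=z+(y,\dots,y)$ is uniform. A sample from problem $i$ is a null sample conditioned on $v_i=0$. Fix the current state and apply Lemma 4.4 to $v$ and the next state. Since $v_i$ is a fair bit, the next-state laws under the null problem and problem $i$ differ by at most $\sqrt{c_i}$. This averages to at most $\sqrt{m/d}$ over $i$.

Replace the samples by null samples in chronological order. The law of the current state at each replacement does not depend on $i$. So the final-state laws differ by at most $T\sqrt{m/d}$ on average over $i$.

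Distinct targets are at $L^2$ distance $2^{-1/2}$, so a predictor is $1/16$-accurate for at most one of them. Hence $2/3\le1/d+T\sqrt{m/d}$, which proves the claim.

By the Sauer–Shelah lemma, there are at most $(HS|\Phi|+1)^d$ patterns. Replacing each observation by its pattern gives a block MDP with the same latent MDP and at most $|\Phi|$ decoders. Run the algorithm of [JKA+17] on it and store the whole history, using $O(mT^2\log(HS|\Phi|+1))$ bits per observation. ∎

## 9 Realizable regression suffices for succinct families

**Theorem 9.1.** *Let $\mathcal M$ be finite, $B\ge2$ and $c\ge1$. Suppose that for every $\epsilon\in(0,1)$ there is an $\epsilon$-accurate realizable regression algorithm $\mathrm{Reg}_\epsilon$ whose memory and sample complexity are at most $T(\epsilon)=\lceil(B/\epsilon)^c\rceil$. Then an $\epsilon$-optimal policy in any member of $\mathcal M$ can be learned with probability $2/3$, using at most $(BHSA/\epsilon)^{O_c(1)}\log(2|\mathcal M|)$ bits and episodes.*

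We build sketches (Lemma 9.2), turn them into state abstractions (Lemma 9.3), and explore one layer at a time. In this section, "polynomial" allows one factor of $\log(2|\mathcal M|)$.

### 9.1 Sketching an observation

Fix a layer and a latent distribution $\beta$ that the agent can produce by running a policy. Write $T=T(\epsilon)$. The *$(\beta,\epsilon)$-sketch* of $x$ is generated as follows.

1. Draw $t\in[T]$ uniformly.
2. Run $\mathrm{Reg}_\epsilon$ on $t-1$ fresh emissions from $\beta$ with fair random labels, reaching a state $w$.
3. Feed it $x$ with a fair random label $y$, reaching a state $w'$.

Set $\mathsf{sk}(x)=(t,w,y,w')$. The first two steps can be done before $x$ arrives.

**Lemma 9.2.** *There is a known class $\mathcal G$ of at most $S|\mathcal M|$ functions from sketches to $[0,1]$ with the following property. If $v:\mathbb Z_S\to[-1,1]$ and $\mathbb E_\beta v^2>16\epsilon$, then*
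$$\max_{g\in\mathcal G}\big|\mathbb E[v(s)\,g(\mathsf{sk}(x))]\big|\ge\eta(\epsilon):=\frac1{3ST(\epsilon)^2},$$
*where $s\sim\beta$ emits $x$.*

*Proof.* Let $\ell_{M,s}(t,w,y,w')$ be the probability that update $t$ takes $w$ to $w'$ on $(x,y)$, when $x$ is emitted by $s$ in $M$. Let $\mathcal G$ consist of the functions $g_{M,s}=\ell_{M,s}/\sum_{s'}\ell_{M,s'}$, with $0/0=0$.

Now let $M$ be the true MDP. Put $\Lambda=\sum_s\beta(s)v(s)\ell_{M,s}$, and write $\int$ for $\mathbb E_{t,w,y}\sum_{w'}$. Then $\mathbb E[v(s)g(\mathsf{sk}(x))]=\int\Lambda g$.

No predictor is $\epsilon$-accurate for both $f_0=1/2$ and $f_1=(1+v)/2$. So the final states under these two targets differ by at least $1/3$ in total variation.

Change the labels from $f_1$ to $f_0$ in chronological order. Step $t$ costs at most $\frac12\mathbb E_{w,y}\sum_{w'}|\Lambda|$. Hence $\int|\Lambda|\ge2/(3T)$. Since $\int\sum_s\ell_{M,s}=S$, Cauchy–Schwarz gives
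$$\sum_s\beta(s)v(s)\int\Lambda g_{M,s}=\int\frac{\Lambda^2}{\sum_s\ell_{M,s}}\ge\frac{4}{9ST^2}.$$
The lemma follows because $\sum_s\beta(s)|v(s)|\le1$. ∎

### 9.2 Learning an abstraction

Let $P_{x,a}$ be the law of the reward and next observation after playing $a$ at $x$. At step $H$, it is the law of the reward alone.

**Lemma 9.3.** *Let $\nu$ be the law of $x_h$ under a policy that the agent can run. With memory and episodes polynomial in $B,S,A,1/\zeta,\log(1/\delta)$, the agent can find a map $\psi$ from observations to $S$ cells such that, with probability $1-\delta$, every action $a$ satisfies*
$$\mathbb E_{x\sim\nu}\,\mathrm{TV}(P_{x,a},\,q_{\psi(x),a})\le10\zeta,\qquad\text{where }q_{C,a}=\mathbb E_\nu[P_{x,a}\mid\psi(x)=C].$$

*Proof.* Let $\beta$ be the latent law under $\nu$. Call $s$ *heavy* if $\beta(s)\ge\alpha:=\zeta/S$. Set
$$\epsilon_1=\frac{\alpha^2\zeta^2}4,\quad\eta_1=\eta(\epsilon_1),\quad\epsilon_2=\frac{\alpha\eta_1^2}{256(S+1)^2},\quad\eta_2=\eta(\epsilon_2).$$
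Steps 1 and 2 below are carried out for each action $a$, and are skipped when $h=H$.

**Step 1: useful labels exist.** Let $\beta'$ be the law of the next state when $a$ is played from $\beta$. Let $\mathsf{sk}'$ be the $(\beta',\epsilon_1)$-sketch, with class $\mathcal G'$. For $g\in\mathcal G'$, put
$$F_g(s)=\mathbb E[g(\mathsf{sk}'(x_{h+1}))\mid s_h=s,\ a_h=a].$$
Call heavy states $s,\tilde s$ *far* if their next-state laws are more than $\zeta$ apart in total variation. For such a pair, define
$$v(s')=\alpha\,\frac{\Pr[s'\mid s,a]-\Pr[s'\mid\tilde s,a]}{\beta'(s')}.$$
Heaviness gives $|v|\le1$, and $\mathbb E_{\beta'}|v|>2\alpha\zeta$. By Lemma 9.2, some $g\in\mathcal G'$ has $|F_g(s)-F_g(\tilde s)|\ge\eta_1$.

**Step 2: selecting $S$ labels.** Let $\mathsf{sk}$ be the $(\beta,\epsilon_2)$-sketch, with class $\mathcal G$. Store $O(\eta_2^{-2}\log(SA|\mathcal M|/\delta))$ independent pairs $(\mathsf{sk}(x_h),\mathsf{sk}'(x_{h+1}))$. The two sketches are independent given $s_h$. So the stored pairs estimate every entry of the matrix
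$$\mathbf N(\tilde g,g)=\mathbb E[\tilde g(\mathsf{sk}(x_h))\,F_g(s_h)],\qquad \tilde g\in\mathcal G,\ g\in\mathcal G',$$
to within $\xi=\eta_2/4$.

The vectors $F_g$ lie in $\mathbb R^S$. A maximum-volume basis among them expresses all the others with coefficients in $[-1,1]$. Hence there are $g_1,\dots,g_S$ such that every estimated column is entrywise within $(S+1)\xi$ of such a combination of their estimated columns. Find any such $g_1,\dots,g_S$ by exhaustive search.

Given $g$, let $b_i$ be its coefficients, and put $v=(F_g-\sum_ib_iF_{g_i})/(S+1)$. Then $|v|\le1$, and
$$|\mathbb E[v(s_h)\,\tilde g(\mathsf{sk}(x_h))]|\le2\xi<\eta_2\quad\text{for all }\tilde g\in\mathcal G.$$
Lemma 9.2 gives $\mathbb E_\beta v^2\le16\epsilon_2$. Therefore $|F_g-\sum_ib_iF_{g_i}|\le\eta_1/4$ on heavy states. Combined with Step 1, this shows that every far pair differs by at least $\eta_1/(2S)$ in some $F_{g_i}$.

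**Step 3: regression and clustering.** Let $F(s)$ list the selected values $F_{g_i}(s)$ and the mean rewards, over all actions. Let $\Delta=\min(\zeta,\eta_1/(2S))$. If heavy states $s,\tilde s$ have $\|F(s)-F(\tilde s)\|_\infty<\Delta$, then their emissions satisfy $\mathrm{TV}(P_{x,a},P_{\tilde x,a})\le2\zeta$ for all $a$.

Each coordinate of $F$ is a realizable regression target. Its label is either the reward or a draw from $\mathrm{Ber}(g_i(\mathsf{sk}'(x_{h+1})))$, and is available within the same episode as $x_h$. Run $\mathrm{Reg}$ at polynomially small accuracy. Amplify its confidence by repetition and validation, and round its outputs to $O(\log(1/\Delta))$ bits. By Markov's inequality, we obtain $\hat F$ with
$$\Pr_\nu\big[\|\hat F(x)-F(\phi^\star(x))\|_\infty>\Delta/8\big]\le\zeta.$$

Next choose $S$ centres from the grid of spacing $\Delta/8$. Say that they *cover* $x$ if $\hat F(x)$ is within $\Delta/4$ of one of them. Rounding the vectors $F(s)$ gives centres that cover mass $1-\zeta$. So, from polynomially many stored values of $\hat F(x)$, we can find centres that cover mass $1-2\zeta$. Let $\psi(x)$ be the nearest centre.

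Outside a set of mass $4\zeta$, an observation has a heavy state, is accurately predicted and is covered. Two such observations in one cell have $F$-values within $3\Delta/4$. Draw $x\sim\nu$, and draw $\tilde x$ from $\nu$ conditioned on the cell of $x$. By convexity, the quantity in the lemma is at most $\mathbb E\,\mathrm{TV}(P_{x,a},P_{\tilde x,a})\le2\zeta+8\zeta$. ∎

### 9.3 Exploring with abstractions

**Proof of Theorem 9.1.** Let $G=HS+1$ and $\theta=\epsilon/(6H^2SAG)$. We choose $\zeta$ at the end.

**Algorithm.** We build a tabular model $\hat M$ and nested lists of policies $\Gamma_h$, each of length at most $G$. Every policy in $\Gamma_h$ acts uniformly from step $h$ onwards. The list $\Gamma_1$ contains only the uniform policy. For $h=1,\dots,H$:

1. Let $\nu_h$ be the law of $x_h$ under a random member of $\Gamma_h$. Compute $\psi_h$ by Lemma 9.3.
2. Estimate the cell masses to within $\theta$, and *retain* the cells whose estimate is at least $2\theta$. Retained cells have mass at least $\theta$, and discarded cells have mass at most $3\theta$.
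3. For every retained cell $C$ of layer $h-1$ and every $a$, estimate the law of the reward and next cell under $q_{C,a}$, to total variation $\zeta$. Use episodes from $\Gamma_{h-1}$. For $h=1$, estimate the initial cell law instead. This extends $\hat M$, in which an episode stops at any discarded cell.
4. For each retained cell $C$ of layer $h$, let $\pi_C$ maximize the probability of reaching $C$ in $\hat M$, and act uniformly afterwards. Add these policies to form $\Gamma_{h+1}$.

Finally, estimate the last-layer rewards in the same way and output an optimal policy of $\hat M$. All policies act through the maps $\psi_h$, and act uniformly after a discarded cell. With polynomial resources, all estimates succeed with probability $2/3$. Assume that they do.

**Simulation error.** Consider the *ideal process* that stops at discarded cells, and otherwise draws the reward and next observation from $q_{C,a}$. Its cells form a tabular MDP. For any policy, the law of its cells, actions and rewards is within $(H+1)\zeta$ of the law under a corresponding history-dependent policy in $\hat M$.

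A retained pair $(C,a)$ has probability at least $\theta/A$ under $\Gamma_h$, and $\Gamma_h\subseteq\Gamma_{h+1}$. So the observation marginal of $q_{C,a}$ is at most $(AG/\theta)\,\nu_{h+1}$ as a measure. The same bound therefore holds for the law of $x_{h+1}$ under any policy in the ideal process.

By Lemma 9.3 and the chain rule for total variation, the ideal process is within $10HA^2G\zeta/\theta$ of the true process stopped at discarded cells. Let
$$\chi=10HA^2G\zeta/\theta+(H+1)\zeta$$
be the sum of the two errors.

**Stopping is rare.** Let $C'$ be a discarded cell of layer $h+1$, and write $\overline{\Pr}$ for probabilities in the ideal process. For every policy $\pi$, summing over retained cells $C$ gives
$$\overline{\Pr}^{\pi}[C']\le\sum_{C,a}\big(\overline{\Pr}^{\pi_C}[C]+2\chi\big)q_{C,a}(C')\le A\sum_C\overline{\Pr}^{\pi_C}[C']+2SA\chi\le3A(G\theta+S\chi).$$
The first inequality uses the optimality of $\pi_C$ in $\hat M$. The second uses its uniform action at step $h$. The third holds because the true probabilities of $C'$ under the policies $\pi_C$ sum to at most $G\nu_{h+1}(C')\le3G\theta$.

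The same bound is immediate for the first layer. So every policy stops in the ideal process with probability at most $3HSA(G\theta+S\chi)$.

**Conclusion.** Returns lie in $[0,H]$. Comparing both the optimal policy and the output policy with $\hat M$, we find that the output is suboptimal by at most
$$3H^2SA(G\theta+S\chi)+3H\chi.$$
The term involving $\theta$ equals $\epsilon/2$. A polynomially small $\zeta$ makes the remaining terms at most $\epsilon/2$. Between episodes the agent stores only sketches, states of $\mathrm{Reg}$, indices of selected labels, rounded predictions, centres and tabular data. This gives the stated memory bound. ∎
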